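# Regularized Mathematical Programs with Stochastic Equilibrium Constraints: Nearly Optimal Rates for Many Markets with Additive Demand Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the method of Chen, Sun and Wets for programs with set-valued stochastic equilibrium constraints. The method uses a regularization parameter $\varepsilon$ and one sample of size $N$ in all $T$ markets. Their theorem gives convergence for fixed $T$ when first $N\to\infty$ and then $\varepsilon\downarrow0$. We show that, under weaker hypotheses, $\varepsilon$ may tend to zero along any deterministic sequence as $N$ grows.

The main result is a finite-sample error bound with a constant independent of $T$. It requires additive demand shocks, a Lipschitz inverse demand, an objective built from market averages and having quadratic growth, and independent market shares with densities of bounded variation. Ties between products may have positive probability. For Lipschitz utilities given by one formula in polynomials, exponentials and maxima, and with $\varepsilon$ and the constraint tolerance at most $1/N$, the error is at most of order $N^{-1/2}+(\min\{T,\log N\}/(NT))^{1/4}$. The bound thus improves from $N^{-1/4}$ to $N^{-1/2}$ as markets are added. In the worst case, no method that learns the distribution from the sample beats $N^{-1/2}+(NT)^{-1/4}$. We verify the condition on the inverse demand for pure characteristics models with bounded data, shares bounded away from zero and, for instance, truncated normal tastes.

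**Key words.** Stochastic equilibrium, sample average approximation, regularization, conjugate duality, many markets, minimax rate.

**AMS subject classifications.** 90C33, 90C15.

## 1. Introduction

When a demand model is fitted to data, the observed market shares enter as constraints. These constraints are set-valued as soon as a positive fraction of the consumers is indifferent between two best choices. Each market also brings its own unknowns, so the problem grows with the data. How many simulated consumers are needed to solve it to a given accuracy?

Following Chen, Sun and Wets [7], we consider the mathematical program with stochastic equilibrium constraints

$$
\min_{x\in X}\ f(x)\quad\text{subject to}\quad A_t\,\mathbb E[S(u_t(\xi,x))]\ni b_t,\quad t=1,\dots,T. \tag{1.1}
$$

Here $f$ is continuous (a convex quadratic in [7]), $A_t\in\mathbb R^{m\times n}$, $b_t\in\mathbb R^m$, and $\xi$ is a random vector with distribution $P$. The utilities $u_t(\xi,x)\in\mathbb R^n$ are measurable in $\xi$ and continuous in $x$. The expectation is Aumann's, and

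$$
S(u)=\operatorname{argmax}_s\{\langle s,u\rangle\mid\langle e,s\rangle\le1,\ s\ge0\},\qquad e=(1,\dots,1). \tag{1.2}
$$

The leading example is the estimation of the pure characteristics demand model [4, 20].

The method of [7] replaces $S(u)$ by the component $s^\varepsilon(u)$ of the unique solution $(s,\gamma)$ of the regularized linear complementarity problem (LCP)

$$
0\le s\perp\varepsilon s+\gamma e-u\ge0,\qquad 0\le\gamma\perp1-\langle e,s\rangle+\varepsilon\gamma\ge0. \tag{1.3}
$$

Given iid draws $\xi^1,\dots,\xi^N$ and a tolerance $r\ge0$, one solves the sample average approximation (SAA)

$$
\min_{x\in X}\ f(x)\quad\text{subject to}\quad\Big\|A_t\frac1N\sum_{i=1}^Ns^\varepsilon(u_t(\xi^i,x))-b_t\Big\|\le r,\quad t=1,\dots,T. \tag{1.4}
$$

Let $X^*$ and $X_N^\varepsilon$ be the solution sets of (1.1) and (1.4), and let $\mathbb e(U,V)=\sup_{x\in U}d(x,V)$. The main theorem of [7], Theorem 3.7, states that

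$$
\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\mathbb e(X_N^\varepsilon,X^*)=0\quad\text{a.s.} \tag{1.5}
$$

It assumes a compact $X$, bounded Lipschitz utilities and a feasibility condition (Assumption 1 below). The number of markets is fixed and no rate is given.

Jiang and Chen [13] extended the approach to distributionally robust problems. Their convergence theorem is again an iterated limit, and their quantitative estimate is for fixed $\varepsilon$. Laws of large numbers for set-valued mappings hold in enlarged or graphical form [17, 19, 22], but can fail in uniform form [23]. General rates for nonsmooth SAA [18] come from uniform errors in the objective. Under quadratic growth, a uniform error $N^{-1/2}$ yields only $N^{-1/4}$ for the solutions.

In econometrics, Berry, Linton and Pakes [3] let the number of products grow. Many markets are treated by Freyberger [9] and, with common draws, by Hong, Li and Li [10]. Those two papers rely on the smooth simulated shares of the logit model. Armstrong et al. [1] allow common draws and nonsmooth simulators, with simulated quantities that are explicit sample averages. In (1.4), the demand shocks are defined implicitly by equations that become discontinuous as $\varepsilon\downarrow0$. Nonsmooth moment conditions are known to be able to destroy the rate $N^{-1/2}$ [11].

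Our main result is that averaging over markets recovers this rate for the unmodified method (1.4). Suppose that each market has its own additive demand shock, the inverse demand is Lipschitz, the shares $b_t$ are independent with densities of bounded variation, and the objective is built from market averages and grows quadratically. For the tame utilities defined in Section 3.2 and for $\varepsilon,r\le1/N$, we prove

$$
\mathbb e(X_N^\varepsilon,X^*)=O_p\Big(N^{-1/2}+\Big(\frac{\min\{T,\log N\}}{NT}\Big)^{1/4}\Big)\quad\text{uniformly in }T. \tag{1.6}
$$

Errors in the shocks are measured by their root mean square over the markets. The numbers of variables and constraints may be arbitrarily large compared with $N$. The demand need not be single-valued, and its inverse need not be differentiable. The bound is minimax optimal up to the factor $\min\{T,\log N\}^{1/4}$.

The proof needs an expansion with a remainder of order $N^{-1}$. Linearizing the inverse demand does not provide one: already for a sample quantile the remainder has order $N^{-3/4}$ [14]. However, the inverse demand is the gradient of a convex conjugate [8], and the conjugate does have such an expansion. Integration by parts in the observed shares transfers it to the objective. For a scalar quantile function, this gain from integration goes back to Vervaat [25].

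Section 2 gives the convex potential of (1.3) and the integration by parts. In Section 3 we merge the two limits in (1.5) for the general problem, and then prove (1.6) and the lower bound. Section 4 treats the pure characteristics model.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_a$ for the closed ball of radius $a$ about $0$, $e^j$ for the coordinate vectors and $\mathbb h$ for the Pompeiu–Hausdorff distance. We put $Pg=\mathbb E[g(\xi)]$ and $P_Ng=\frac1N\sum_ig(\xi^i)$. Expectations involving solution sets may be read as outer expectations.

## 2. Potential function of the regularized LCP

Let $\psi(u)=\max\{0,u_1,\dots,u_n\}$ and

$$
\psi^\varepsilon(u)=\max_{s\ge0}\Big\{\langle u,s\rangle-\frac\varepsilon2\|s\|^2-\frac1{2\varepsilon}(\langle e,s\rangle-1)_+^2\Big\}. \tag{2.1}
$$

**Lemma 2.1.** *The function $\psi^\varepsilon$ is convex and continuously differentiable, $\nabla\psi^\varepsilon=s^\varepsilon$, and*

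$$
-\frac\varepsilon2\le\psi^\varepsilon(u)-\psi(u)\le\frac\varepsilon2\psi(u)^2,\qquad\|s^\varepsilon(u)\|_1\le1+\varepsilon\psi(u). \tag{2.2}
$$

*Proof.* As the conjugate of a closed strongly convex function, $\psi^\varepsilon$ is convex and continuously differentiable, and its gradient is the maximizer in (2.1). The second condition in (1.3) says that $\gamma=(\langle e,s\rangle-1)_+/\varepsilon$. With this $\gamma$, the first is the optimality condition for (2.1). Hence $\nabla\psi^\varepsilon=s^\varepsilon$.

Taking $s\in S(u)$ in (2.1) gives the lower bound. For $s\ge0$ and $a=(\langle e,s\rangle-1)_+$ we have $\langle u,s\rangle\le\psi(u)(1+a)$. Also $\psi(u)a-a^2/(2\varepsilon)\le\varepsilon\psi(u)^2/2$, which gives the upper bound.

If $\gamma>0$ in (1.3), then some $s_j>0$ and so $\gamma<u_j$. Thus $\langle e,s\rangle\le1+\varepsilon\gamma\le1+\varepsilon\psi(u)$ in all cases. □

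**Lemma 2.2.** *For any random vector $u$, the set $\mathbb E[S(u)]$ is compact and convex, with support function*

$$
w\mapsto\lim_{a\downarrow0}a^{-1}\,\mathbb E[\psi(u+aw)-\psi(u)].
$$

*Proof.* The values of $S$ are the finitely many faces $\Sigma$ of a simplex, so $\mathbb E[S(u)]=\sum_\Sigma\operatorname{Prob}\{S(u)=\Sigma\}\,\Sigma$. The support function of $S(u)$ is the directional derivative of $\psi$ at $u$. Since $\psi$ is $1$-Lipschitz, dominated convergence applies. □

We call a random vector $\mathbf b$ in $\mathbb R^m$ *$L$-dispersed* if it has a density $\rho$ with

$$
\int|\rho(b+z)-\rho(b)|\,db\le L\|z\|\quad\text{for all }z.
$$

This holds for some $L$ when $\rho$ has bounded variation, for example when $\mathbf b$ is uniform on a convex body. If $\mathbf b$ takes values in $B$ and $|\varphi|\le a$ on $B\cup(B+z)$, then

$$
|\mathbb E\varphi(\mathbf b+z)-\mathbb E\varphi(\mathbf b)|\le aL\|z\|. \tag{2.3}
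$$

Part (b) below is a simple form of the known fact that subdifferentials of a convex function oscillate little on average; see [6].

**Lemma 2.3.** *Let $\mathbf b$ be $L$-dispersed with values in a compact set $B$. Let $\lambda>0$ and $B'=B+\mathbb B_\lambda$.*

*(a) If $Q:B'\to\mathbb R$ and $g:B'\to\mathbb R^m$ are Lipschitz, then*

$$
|\mathbb E\langle g(\mathbf b),\nabla Q(\mathbf b)\rangle|\le m\big(L\sup\|g\|+\operatorname{lip}g\big)\sup|Q|.
$$

*(b) Let $V:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be convex, and finite and $R$-Lipschitz on $B'$. Put*

$$
\sigma(b)=\frac1\lambda\sum_{j=1}^m\big[V(b+\lambda e^j)+V(b-\lambda e^j)-2V(b)\big].
$$

*Then $\mathbb E\sigma(\mathbf b)\le mLR\lambda$. Suppose, moreover, that $V$ is differentiable at $b\in B$, that $\|w\|_1\le\lambda/2$, and that*

$$
\langle y,z\rangle\le V(b+w+z)-V(b+w)+\iota\quad\text{for all }z=\pm\tfrac\lambda2e^j.
$$

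*Then $\|y-\nabla V(b)\|_\infty\le2\sigma(b)+2\iota/\lambda$.*

*Proof.* (a) Apply (2.3) to $\varphi=g_jQ$ and $z=\tau e^j$, divide by $\tau$ and let $\tau\downarrow0$. Rademacher's theorem and dominated convergence give $|\mathbb E\,\partial_j(g_jQ)(\mathbf b)|\le L\sup|g_jQ|$. Now use the product rule and sum over $j$.

(b) The function $\varphi=V(\cdot+\lambda e^j)-V$ is bounded by $R\lambda$ on $B\cup(B-\lambda e^j)$. The $j$th second difference equals $\varphi(b)-\varphi(b-\lambda e^j)$, so (2.3) gives the first claim.

The function $k(z)=V(b+z)-V(b)-\langle\nabla V(b),z\rangle$ is convex and nonnegative. Its values at the points $\pm\lambda e^j$ sum to $\lambda\sigma(b)$. Hence $0\le k\le\lambda\sigma(b)$ on the $\ell_1$-ball of radius $\lambda$. For $z=\pm\frac\lambda2e^j$ we obtain

$$
\langle y-\nabla V(b),z\rangle\le k(w+z)-k(w)+\iota\le\lambda\sigma(b)+\iota.\qquad\square
$$

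## 3. Convergence and error bounds for the SAA regularized problems

Denote the feasible sets of (1.1) and (1.4) by $D$ and $D_N^\varepsilon$. Section 3.1 concerns the general problem. Sections 3.2 and 3.3 give the error bounds for additive shocks, and Section 3.4 gives the lower bounds.

### 3.1. The simultaneous limit

We use the feasibility condition of [7] in an equivalent form.

**Assumption 1.** *The set $X^*$ is nonempty. For small $\varepsilon>0$ there are $x^\varepsilon\in X$ with $\|A_t\mathbb E[s^\varepsilon(u_t(\xi,x^\varepsilon))]-b_t\|\le r_0(\varepsilon)$ for all $t$, where $r_0(\varepsilon)\to0$ and $d(x^\varepsilon,X^*)\to0$ as $\varepsilon\downarrow0$.*

It is remarked in [7] that the limits in (1.5) cannot in general be merged. Along a deterministic sequence they can, and the utilities need be neither bounded nor Lipschitz. The second half of the proof is a graphical convergence argument in the spirit of [19, 22].

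**Theorem 3.1.** *Let $X$ be compact, let Assumption 1 hold, and suppose that $\chi_0(\xi)=1+\max_t\sup_{x\in X}\psi(u_t(\xi,x))$ is square integrable. Let $\varepsilon_N\to0$ be positive and deterministic. Take $r=r_0(\varepsilon_N)+c_0N^{-\tau}$, with $c_0>0$ and $\tau\in(0,\frac12)$. Then, almost surely, $X_N^{\varepsilon_N}$ is nonempty for large $N$ and $\mathbb e(X_N^{\varepsilon_N},X^*)\to0$.*

*Proof.* Let $g_N$ be a component of $s^{\varepsilon_N}(u_t(\cdot,x^{\varepsilon_N}))$. By (2.2), $0\le g_N\le\chi_0$ for large $N$. Almost surely, $\max_{i\le N}\chi_0(\xi^i)\le\sqrt N$ eventually. Truncating $g_N$ at $\sqrt N$ then leaves $P_Ng_N$ unchanged, and it changes $Pg_N$ by at most $P\chi_0^2/\sqrt N$. For $\tau<\tau'<\frac12$, Bernstein's inequality gives

$$
\operatorname{Prob}\big\{|(P_N-P)\min\{g_N,\sqrt N\}|>N^{-\tau'}\big\}\le2\exp\Big(-\frac{N^{1-2\tau'}}{2P\chi_0^2+N^{1/2-\tau'}}\Big).
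$$

These probabilities are summable, so $(P_N-P)g_N=o(N^{-\tau})$ a.s. Hence $x^{\varepsilon_N}$ eventually lies in the compact set $D_N^{\varepsilon_N}$. Thus (1.4) is solvable, and the upper limit of its optimal values is at most $\min_Df$.

For a function measurable in $\xi$, continuous in a parameter ranging over a compact set, and dominated by an integrable function, sample means converge uniformly a.s. [12]. Apply this to $\psi(u_t(\xi,x)+w)$ with $(x,w)\in X\times\mathbb B_1$. By (2.2) and $\varepsilon_NP_N\chi_0^2\to0$, almost surely

$$
P_N\psi^{\varepsilon_N}(u_t(\cdot,x)+w)\to P\psi(u_t(\cdot,x)+w)\quad\text{uniformly on }X\times\mathbb B_1,
$$

and the limit is continuous.

Let $x_N\in D_N^{\varepsilon_N}$ converge to $\bar x$ along a subsequence. The vectors $P_Ns^{\varepsilon_N}(u_t(\cdot,x_N))$ are bounded, and any cluster point $\bar s_t$ along this subsequence satisfies $A_t\bar s_t=b_t$. Passing to the limit in the gradient inequality gives

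$$
\langle\bar s_t,w\rangle\le P\big[\psi(u_t(\cdot,\bar x)+w)-\psi(u_t(\cdot,\bar x))\big],\qquad w\in\mathbb B_1.
$$

By Lemma 2.2, $\bar s_t\in\mathbb E[S(u_t(\xi,\bar x))]$, so $\bar x\in D$. Together with the bound on the optimal values, this puts every cluster point of solutions in $X^*$. Compactness of $X$ completes the proof. □

### 3.2. Feasible sets under additive demand shocks

From now on $x=(y_1,\dots,y_T,\theta)$, where $y_t\in\mathbb R^m$ is the shock in market $t$ and $\theta\in\mathbb R^d$ is common to all markets. Distances between such points, including $\mathbb e$ and $\mathbb h$, are taken in the norm

$$
\Big(\|\theta\|^2+\frac1T\sum_{t=1}^T\|y_t\|^2\Big)^{1/2}.
$$

Fix $L\ge2$. Assumption 1 is no longer imposed.

**Assumption 2.** *(a) $X=\mathbb R^{mT}\times\Theta$ with $\Theta\subseteq\mathbb B_L$ nonempty and compact, $\|A_t\|\le L$, and*

$$
u_t(\xi,x)=v_t(\xi,\theta)+A_t^\top y_t.
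$$

*There is a function $\chi\ge1$ with $P\chi^2\le L^2$ such that every $v_t(\xi,\cdot)$ is bounded by $\chi(\xi)$ and is $\chi(\xi)$-Lipschitz on $\Theta$.*

*(b) $f(x)=\Phi\big(\theta,\frac1T\sum_t\phi_t(y_t)\big)$. The maps $\phi_t:\mathbb R^m\to\mathbb R^q$ and $\Phi:\mathbb R^{d+q}\to\mathbb R$ have $L$-Lipschitz derivatives. Their values and derivatives at the origin have norm at most $L$.*

Up to the factor $T$, part (b) includes the objective $\frac12\sum_t\|y_t\|^2$ of [7, Section 4]. It also includes method of moments criteria, where the $\phi_t$ are linear and $\Phi$ is quadratic.

**Assumption 3.** *There are compact sets $B_t\ni b_t$ such that, for $\theta\in\Theta$ and $b\in B_t+\mathbb B_{2/L}$, the inclusion*

$$
A_t\mathbb E[S(v_t(\xi,\theta)+A_t^\top y)]\ni b
$$

*has exactly one solution $y=Y_t(\theta,b)$. The inverse demand $Y_t$ is bounded by $L$ and is $L$-Lipschitz.*

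This is a uniform version of Robinson's strong regularity [21]. The demand itself may be set-valued.

We call the utilities *tame* if $v_t(\xi,\theta)=v(\xi,\theta,z_t)$ for some vectors $z_t$ and a single map $v$ definable in the real exponential field. Any finite formula in polynomials, exponentials and maxima qualifies. Put $\Lambda_N=1$ in the tame case and $\Lambda_N=\log N$ otherwise. In Sections 3.2 and 3.3 we suppose that

$$
N\ge2L,\qquad0<\varepsilon\le1,\qquad0\le r\le\frac1{4L\sqrt m},
$$

and we set

$$
\eta=\Big(\varepsilon+\frac{\Lambda_N}N\Big)^{1/2}.
$$

The letter $C$ denotes constants depending only on $L,m,n,d,q$ and, in the tame case, on $v$. They never depend on $T,N,\varepsilon$ or $r$.

Define

$$
W_t(\theta,y)=P\psi(v_t(\cdot,\theta)+A_t^\top y),\qquad\widehat W_t(\theta,y)=P_N\psi^\varepsilon(v_t(\cdot,\theta)+A_t^\top y),
$$

$$
G_t(\theta,y)=(P_N-P)\psi(v_t(\cdot,\theta)+A_t^\top y).
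$$

Let $V_t(\theta,\cdot)$ and $\widehat V_t(\theta,\cdot)$ be the conjugates of $W_t(\theta,\cdot)$ and $\widehat W_t(\theta,\cdot)$. Their gradients and subdifferentials refer to the second variable.

By Lemma 2.2, the inclusion in Assumption 3 reads $b\in\partial W_t(\theta,y)$, so $Y_t=\nabla V_t$. By Lemma 2.1, the $t$th constraint in (1.4) says that

$$
y_t\in\partial\widehat V_t(\theta,b_t+w)\quad\text{for some }w\in\mathbb B_r. \tag{3.1}
$$

We work on the event

$$
\mathcal E=\{P_N\chi\le2L,\ \ \varepsilon P_N\chi^2\le L^2\}.
$$

By the inequalities of Chebyshev and Markov, $\operatorname{Prob}(\mathcal E^c)\le1/N+\varepsilon\le\eta^2$.

Let $R\ge L$ be the constant, depending only on $L$, that is fixed in the proof of Lemma 3.3. Put

$$
\Gamma_t=\sup_{(\theta,y),(\theta',y')\in\Theta\times\mathbb B_R}\frac{|G_t(\theta,y)-G_t(\theta',y')|}{\|\theta-\theta'\|+\|y-y'\|+N^{-1/2}},
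$$

$$
\beta_t=\Gamma_t+N^{-1/2}+(\varepsilon P_N\chi^2)^{1/2}+r,\qquad\beta^2=\frac1T\sum_t\beta_t^2.
$$

Neither $\mathcal E$ nor the $\beta_t$ depend on the shares.

**Lemma 3.2.** *Under Assumption 2, $\mathbb E\beta^2\le C(\eta^2+r^2)$.*

*Proof.* It suffices to show that $\mathbb E\Gamma_t^2\le C\Lambda_N/N$. We use the following consequence of [24, Theorems 2.6.7 and 2.14.1]. If a pointwise measurable class $\mathcal F$ has envelope $\bar g$, then

$$
\mathbb E\sup_{g\in\mathcal F}|(P_N-P)g|^2\le C_0J\,P\bar g^2/N. \tag{3.2}
$$

Here $C_0$ is universal, and $J$ is either $1+\log|\mathcal F|$ or the Vapnik–Chervonenkis (VC) index of the subgraphs of $\mathcal F$.

The number $\Gamma_t$ is the supremum of $|(P_N-P)g|$ over a class of difference quotients with envelope $L\chi$. The class is pointwise measurable, by continuity in the parameters.

In the tame case, the subgraphs for all $t$ and $N$ belong to one definable family. The real exponential field is o-minimal [26], and definable families in an o-minimal structure have finite VC index [16]. So $J\le C$.

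In general, take a $1/N$-net of $\Theta\times\mathbb B_R$ for the norm $\|\theta\|+\|y\|$. Let $\Gamma_t'$ be the supremum over pairs of net points. Then

$$
\Gamma_t\le3\Gamma_t'+2L(P_N\chi+P\chi)N^{-1/2},
$$

and (3.2) applies to $\Gamma_t'$ with $J\le C\log N$. □

The next lemma shows that the inverse demand is accurate to order $\beta_t$, while its potential has an expansion accurate to order $\beta_t^2$. Write $B_t'=B_t+\mathbb B_{1/L}$.

**Lemma 3.3.** *Let Assumptions 2 and 3 hold. For every sample, $D_N^\varepsilon$ is compact and contains a point with any prescribed $\theta\in\Theta$. On $\mathcal E$, the function $\widehat V_t$ is $C$-Lipschitz on $\Theta\times B_t'$. Moreover, on $\mathcal E$, for $(\theta,b)\in\Theta\times B_t'$ and $\hat y\in\partial\widehat V_t(\theta,b)$,*

$$
\|\hat y\|\le R,\qquad\|\hat y-Y_t(\theta,b)\|\le C\beta_t, \tag{3.3}
$$

$$
\big|\widehat V_t(\theta,b)-V_t(\theta,b)+G_t(\theta,Y_t(\theta,b))\big|\le C\beta_t^2. \tag{3.4}
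$$

*Proof.* Fix $b\in B_t'$, omit $t$ and $\theta$, and write $Y=Y_t(\theta,b)$. For $\|z\|\le1/L$, Assumption 3 gives

$$
V(b+z)\le V(b)+\langle Y,z\rangle+\tfrac L2\|z\|^2.
$$

Insert this in $W(y)\ge\langle b+z,y\rangle-V(b+z)$, with $z=(y-Y)/(L\max\{1,\|y-Y\|\})$. The result is

$$
W(y)-W(Y)-\langle b,y-Y\rangle\ge\frac1{2L}\min\{\|y-Y\|,\|y-Y\|^2\}. \tag{3.5}
$$

Since $|\psi(v+A^\top y)-\psi(A^\top y)|\le\chi$, we have $|G|\le P_N\chi+P\chi$ everywhere. By (2.2),

$$
-\frac\varepsilon2\le\widehat W(y)-W(y)-G(y)\le\frac\varepsilon2P_N(\chi+L\|y\|)^2. \tag{3.6}
$$

Hence $\widehat W-\langle b,\cdot\rangle$ is coercive, and its set of minimizers $\partial\widehat V(b)$ is nonempty.

Let $\hat y$ be a minimizer and $a=\|\hat y-Y\|$. Comparing its value with the value at $Y$, we obtain from (3.5) and (3.6)

$$
\frac1{2L}\min\{a,a^2\}\le G(Y)-G(\hat y)+(1+L^2)^2\varepsilon P_N\chi^2. \tag{3.7}
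$$

For every sample this bounds $\hat y$ uniformly in $\theta$ and $b$. Since $D_N^\varepsilon$ is closed, (3.1) gives the first assertion.

On $\mathcal E$, the right side of (3.7) is bounded in terms of $L$ alone. This fixes $R\ge L$ with $\|\hat y\|\le R$. Now (3.7) gives

$$
a^2\le C\Gamma_t(a+N^{-1/2})+C\varepsilon P_N\chi^2\le C\beta_ta+C\beta_t^2,
$$

which proves (3.3).

Test the supremum defining $\widehat V(b)$ at $Y$, and the one defining $V(b)$ at $\hat y$. With (3.6), this gives

$$
-G(Y)-C\beta_t^2\le\widehat V(b)-V(b)\le-G(\hat y)+C\beta_t^2.
$$

Since $|G(\hat y)-G(Y)|\le\Gamma_t(a+N^{-1/2})\le C\beta_t^2$, (3.4) follows.

Finally, on $\mathcal E$ we have $\widehat V_t(\theta,b)=\max_{\|y\|\le R}\{\langle b,y\rangle-\widehat W_t(\theta,y)\}$ on $\Theta\times B_t'$. This is $R$-Lipschitz in $b$. By (2.2), it is Lipschitz in $\theta$ with constant $P_N[(1+\varepsilon(\chi+LR))\chi]\le C$. □

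Problem (1.1) amounts to minimizing over $\Theta$ the function

$$
F(\theta)=\Phi(\theta,M(\theta)),\qquad M(\theta)=\frac1T\sum_t\phi_t(Y_t(\theta,b_t)).
$$

Let $\Theta^*$ be its set of minimizers. The *growth constant* $\kappa$ is the largest number in $[0,1]$ such that

$$
F(\theta)\ge\min_\Theta F+\kappa\,d(\theta,\Theta^*)^2\quad\text{for all }\theta\in\Theta.
$$

**Proposition 3.4.** *Under Assumptions 2 and 3, $X_N^\varepsilon$ is nonempty and*

$$
\mathbb E\min\{1,\mathbb h(D_N^\varepsilon,D)^2\}\le C(\eta^2+r^2),\qquad\mathbb E\big[\kappa\min\{1,\mathbb e(X_N^\varepsilon,X^*)^2\}\big]\le C(\eta+r).
$$

*Proof.* Solvability follows from Lemma 3.3. On $\mathcal E$, (3.1) and (3.3) show that every $x\in D_N^\varepsilon$ satisfies

$$
\|y_t-Y_t(\theta,b_t)\|\le C\beta_t,\qquad\text{hence}\qquad d(x,X^*)\le C\big(\beta+d(\theta,\Theta^*)\big). \tag{3.8}
$$

Every $\theta\in\Theta$ occurs in both feasible sets, so $\mathbb h(D_N^\varepsilon,D)\le C\beta$. Also $|f(x)-F(\theta)|\le C\beta$ on $D_N^\varepsilon$. Thus a solution of (1.4) satisfies $\kappa\,d(\theta,\Theta^*)^2\le C\beta$. Take expectations, using Lemma 3.2 and $\operatorname{Prob}(\mathcal E^c)\le\min\{1,\eta^2\}$. □

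For the solutions this gives at best $N^{-1/4}$. Theorem 3.7(ii) shows that this rate cannot be improved under these assumptions, however large $T$ is.

### 3.3. Solution sets with many markets

We now use the variation of the shares across markets.

**Assumption 4.** *The shares $b_1,\dots,b_T$ are independent, $L$-dispersed, and independent of the sample. All other data, including the sets $B_t$, are nonrandom.*

The markets need not be identically distributed. The set $X^*$ and the constant $\kappa$ refer to (1.1) with the realized shares. Put

$$
\mu=\eta^2+r+\eta\min\Big\{1,\sqrt{\frac{\log N}T}\Big\},\qquad\Delta(x)=\frac1T\sum_t\phi_t(y_t)-M(\theta).
$$

**Proposition 3.5.** *Under Assumptions 2–4, there is a random variable $\mathcal R\ge\beta^2$ with $\mathbb E[1_{\mathcal E}\mathcal R]\le C\mu$ such that, almost surely on $\mathcal E$,*

$$
\|\Delta(x)-\Delta(x')\|\le C\beta\|\theta-\theta'\|+\mathcal R\quad\text{for all }x,x'\in D_N^\varepsilon. \tag{3.9}
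$$

*Proof.* Arguing by components, we may take $q=1$. Fix a sample in $\mathcal E$ and let $\mathbb E_b$ denote expectation over the shares. Let $\Theta_N\subseteq\Theta$ be an $N^{-2}$-net with $\log|\Theta_N|\le C\log N$.

For $\theta\in\Theta_N$, the gradient $\widehat Y_t(\theta,b_t)=\nabla\widehat V_t(\theta,b_t)$ exists almost surely, because $b_t$ has a density. Define

$$
Z_t(\theta)=\phi_t(\widehat Y_t(\theta,b_t))-\phi_t(Y_t(\theta,b_t)).
$$

By (3.3), $|Z_t(\theta)|\le C\beta_t$.

**Step 1: the means.** Fix $\theta,\theta'\in\Theta_N$. On $B_t'$ define

$$
Q=(\widehat V_t-V_t)(\theta,\cdot)-(\widehat V_t-V_t)(\theta',\cdot),\qquad g=\nabla\phi_t(Y_t(\theta',\cdot)).
$$

Both are Lipschitz, and $\sup\|g\|+\operatorname{lip}g\le C$. Taylor's formula, (3.3) and the Lipschitz continuity of $Y_t$ give

$$
\big|Z_t(\theta)-Z_t(\theta')-\langle g(b_t),\nabla Q(b_t)\rangle\big|\le C\beta_t\big(\|\theta-\theta'\|+\beta_t\big).
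$$

By (3.4) and the definition of $\Gamma_t$, for every $b\in B_t'$,

$$
\begin{aligned}
|Q(b)|&\le\big|G_t(\theta,Y_t(\theta,b))-G_t(\theta',Y_t(\theta',b))\big|+C\beta_t^2\\
&\le C\beta_t\big(\|\theta-\theta'\|+\beta_t\big).
\end{aligned}
$$

Lemma 2.3(a) therefore yields

$$
|\mathbb E_bZ_t(\theta)-\mathbb E_bZ_t(\theta')|\le C\beta_t\big(\|\theta-\theta'\|+\beta_t\big). \tag{3.10}
$$

**Step 2: the tolerance and the net.** Let $\lambda=2\sqrt m\,r+1/N$, so that $\lambda\le1/L$. For $\bar\theta\in\Theta_N$, let $\sigma_t(\bar\theta,\cdot)$ be the function of Lemma 2.3(b) for $V=\widehat V_t(\bar\theta,\cdot)$. Put

$$
O_t(\bar\theta)=\min\{\beta_t,\sigma_t(\bar\theta,b_t)\}.
$$

Then $0\le O_t\le\beta_t$ and $\mathbb E_bO_t\le C\lambda$.

Take any $x\in D_N^\varepsilon$, and let $\bar\theta$ be a net point nearest to $\theta$. The vector $w$ in (3.1) satisfies $\|w\|_1\le\lambda/2$. By Lemma 3.3, $|\widehat V_t(\theta,\cdot)-\widehat V_t(\bar\theta,\cdot)|\le CN^{-2}$ on $B_t'$. Hence Lemma 2.3(b) applies to $y_t$ with $\iota=CN^{-2}$, and

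$$
\|y_t-\widehat Y_t(\bar\theta,b_t)\|\le C\big(\sigma_t(\bar\theta,b_t)+1/N\big).
$$

By (3.3) and (3.8), the left side is also at most $C\beta_t$. It is therefore at most $C(O_t(\bar\theta)+1/N)$, and so

$$
\Big|\Delta(x)-\frac1T\sum_tZ_t(\bar\theta)\Big|\le\frac CT\sum_tO_t(\bar\theta)+\frac CN. \tag{3.11}
$$

**Step 3: the fluctuations.** Given the sample, the pairs $(Z_t(\theta),O_t(\theta))$ are independent over $t$ and bounded by $C\beta_t$. By Hoeffding's inequality, their centered averages are sub-Gaussian with variance parameter $C\beta^2/T$. These averages are also bounded by $C\beta$. Consequently

$$
U=\max_{\theta\in\Theta_N}\Big(\Big|\frac1T\sum_t(Z_t-\mathbb E_bZ_t)(\theta)\Big|+\Big|\frac1T\sum_t(O_t-\mathbb E_bO_t)(\theta)\Big|\Big)
$$

satisfies $\mathbb E_bU\le C\beta\min\{1,\sqrt{\log N/T}\}$. Set $U=0$ off $\mathcal E$.

Apply (3.11) to $x$ and $x'$, and average (3.10) over $t$ at their net points. Since $1/N\le\beta^2$, this gives (3.9) with $\mathcal R=C(\beta^2+r+U)$. Lemma 3.2 gives $\mathbb E[1_{\mathcal E}\mathcal R]\le C\mu$. □

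We can now prove the main theorem. Its last step is the standard comparison of quadratic growth with the Lipschitz constant of a perturbation [5, Chapter 4].

**Theorem 3.6.** *Let Assumptions 2–4 hold, with $N\ge2L$, $0<\varepsilon\le1$ and $0\le r\le1/(4L\sqrt m)$.*

*(i) For every $T\ge1$,*

$$
\mathbb E\big[\kappa^2\min\{1,\mathbb e(X_N^\varepsilon,X^*)^2\}\big]\le C\mu.
$$

*In particular, for tame utilities and $\varepsilon,r\le1/N$, the left side is at most*

$$
C\Big(\frac1N+\sqrt{\frac{\min\{T,\log N\}}{NT}}\Big).
$$

*(ii) Let $\bar F(\theta)=\Phi(\theta,\mathbb EM(\theta))$. Suppose that $\bar F(\theta)\ge\bar F(\theta^\circ)+\kappa_0\|\theta-\theta^\circ\|^2$ on $\Theta$, for some $\theta^\circ\in\Theta$ and $\kappa_0\in(0,1]$. Then*

$$
\mathbb E\min\{1,\mathbb h(X_N^\varepsilon,X^*)^2\}\le C\kappa_0^{-2}\Big(\mu+\frac{\log 2T}T\Big).
$$

*For tame utilities, $\varepsilon,r\le1/N$ and $T\ge N\log N$, this is at most $C\kappa_0^{-2}/N$.*

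*Proof.* When all arguments are bounded by a constant,

$$
\begin{aligned}
&|\Phi(\theta,a+z)-\Phi(\theta,a)-\Phi(\theta',a'+z')+\Phi(\theta',a')|\\
&\qquad\le C\|z-z'\|+C\|z\|\big(\|\theta-\theta'\|+\|a-a'\|\big).
\end{aligned}\tag{3.12}
$$

To see this, replace $z'$ by $z$ and integrate the difference of the gradients along $z$.

Work on $\mathcal E$. Let $\hat x\in X_N^\varepsilon$ have component $\hat\theta$, and let $\theta'\in\Theta$. By Lemma 3.3, some $x'\in D_N^\varepsilon$ has component $\theta'$. Then $f(\hat x)\le f(x')$.

We have $f(x)=\Phi(\theta,M(\theta)+\Delta(x))$. The map $M$ is $C$-Lipschitz, and $\|\Delta\|\le C\min\{1,\beta\}$ on $D_N^\varepsilon$. Hence (3.9) and (3.12) give

$$
F(\hat\theta)-F(\theta')\le C\beta\|\hat\theta-\theta'\|+C\mathcal R\quad\text{for all }\theta'\in\Theta. \tag{3.13}
$$

(i) Take $\theta'\in\Theta^*$ nearest to $\hat\theta$, and put $\delta=\|\hat\theta-\theta'\|$. Then $\kappa\delta^2\le C\beta\delta+C\mathcal R$. Since $\kappa\le1$ and $\beta^2\le\mathcal R$, it follows that $\kappa^2\delta^2\le C\mathcal R$. By (3.8), $\kappa^2\mathbb e(X_N^\varepsilon,X^*)^2\le C\mathcal R$ on $\mathcal E$. Take expectations and use $\operatorname{Prob}(\mathcal E^c)\le\mu$.

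(ii) Put $\Delta^\circ=M-\mathbb EM$ and

$$
\Gamma^\circ=T^{-1/2}+\sup_\theta\|\Delta^\circ(\theta)\|+\sup_\theta\frac{\|\Delta^\circ(\theta)-\Delta^\circ(\theta^\circ)\|}{\|\theta-\theta^\circ\|+T^{-1/2}}.
$$

The map $\Delta^\circ$ is an average of $T$ independent centered maps that are bounded by $C$ and $C$-Lipschitz. Each supremum is at most twice the corresponding maximum over a $1/T$-net, plus $CT^{-1/2}$. Hoeffding's inequality on that net gives $\mathbb E(\Gamma^\circ)^2\le C\log(2T)/T$.

By (3.12), with $\delta=\|\theta-\theta^\circ\|$,

$$
F(\theta)-F(\theta^\circ)\ge\kappa_0\delta^2-C\Gamma^\circ(\delta+\Gamma^\circ).
$$

The left side is nonpositive for $\theta\in\Theta^*$. For $\theta=\hat\theta$ it is at most $C\beta\delta+C\mathcal R$, by (3.13). In both cases $\kappa_0^2\delta^2\le C(\mathcal R+(\Gamma^\circ)^2)$.

By the first inequality in (3.8) and the Lipschitz continuity of $Y_t$, both solution sets lie within $C\kappa_0^{-1}(\mathcal R^{1/2}+\Gamma^\circ)$ of the point of $D$ with component $\theta^\circ$. Take expectations as before. □

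**Remark.** Part (i) gives (1.6) whenever $1/\kappa$ is bounded in probability, and it allows multiple solutions. The choice $r=0$ is allowed, and $\varepsilon$ may be arbitrarily small. The bounds also hold if each $y_t$ is confined to a box containing $\mathbb B_R$, with the truncated error read as $1$ when (1.4) is infeasible. Such a box changes neither feasible set on $\mathcal E$.

### 3.4. Lower bounds

By a *method* we mean any measurable function $\tilde\theta$ of the sample and the shares. It may use all the problem data except $P$.

**Theorem 3.7.** *There is an absolute constant $c>0$ for which the following hold for all $N,T\ge1$.*

*(i) There are two problems (1.1), differing only in $P$, that satisfy Assumptions 2–4 with $L=16$ and $m=n=d=q=1$. Their objective is a convex quadratic. Their utilities are tame, with $v$ independent of $N$ and $T$. For all realizations of the shares, each has a unique solution, with component $\theta^*$, and $\kappa\ge\frac14$. For every method, one of the two problems satisfies*

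$$
\operatorname{Prob}\big\{|\tilde\theta-\theta^*|\ge c\big(N^{-1/2}+(NT)^{-1/4}\big)\big\}\ge\tfrac1{32}.
$$

*(ii) If Assumption 4 is dropped, the same holds with the threshold $cN^{-1/4}$.*

*Proof.* Take $A_t=1$, $\Theta=[-1,1]$, $B_t=[\frac38,\frac58]$ and

$$
f(x)=\theta^2+\frac1T\sum_ty_t,\qquad v_t(\xi,\theta)=-\xi_1-a(\theta)\xi_2,
$$

where $a(\theta)=\max\{-1,\min\{1,\theta/\delta\}\}$. Let $\xi_2=\omega(\xi_1)$. In each case below, $\delta\in(0,1]$ and $\omega:[0,1]\to[-\delta,\delta]$ is $\frac12$-Lipschitz. The utilities are tame with $z_t=1/\delta$, since $\omega$ enters only through the distribution of $\xi$.

Put $\alpha=1/(16\lceil\sqrt N\rceil)$. Under $P^0$, let $\xi_1$ be uniform on $[0,1]$. Under $P^1$, let its density be $1-8\alpha$ on $[0,\frac18]$, $1+8\alpha$ on $[\frac78,1]$ and $1$ in between. The chi-square divergence of $P^1$ from $P^0$ is $16\alpha^2\le1/(16N)$. The total variation distance between the laws of the two samples is therefore at most $\frac12(\exp(1/16)-1)^{1/2}\le\frac14$.

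The map $s\mapsto s+a(\theta)\omega(s)$ is strictly increasing. Hence, under $P^i$,

$$
Y_t(\theta,b)=b+i\alpha+a(\theta)\,\omega(b+i\alpha),\qquad b\in[\tfrac14,\tfrac34].
$$

Assumptions 2 and 3 follow, with $\chi=2$ on the support of $\xi$ and $L=16$. Up to an additive constant, the reduced objective is

$$
F_i(\theta)=\theta^2+Z_i\,a(\theta),\qquad Z_i=\frac1T\sum_t\omega(b_t+i\alpha).
$$

We claim that $\kappa\ge\frac14$ and that the minimizer is

$$
\theta_i^*=-\operatorname{sign}(Z_i)\min\{|Z_i|/(2\delta),\delta\}.
$$

By symmetry, suppose $Z_i\ge0$. On $[-1,\delta]$ the function $a$ is convex and $\theta_i^*$ satisfies the optimality condition. So $F_i(\theta)-F_i(\theta_i^*)\ge(\theta-\theta_i^*)^2$ there. For $\theta>\delta$,

$$
F_i(\theta)-F_i(\theta_i^*)\ge F_i(\theta)-F_i(0)\ge\theta^2\ge\tfrac14(\theta-\theta_i^*)^2.
$$

This proves the claim.

Suppose that $|\theta_0^*-\theta_1^*|\ge2s$ with probability at least $\frac1{12}$ over the shares. Given such shares, the probabilities of $|\tilde\theta-\theta_i^*|\ge s$ under $P^i$, $i=0,1$, sum to at least $\frac34$. This is Le Cam's two-point argument. One of the two unconditional probabilities is then at least $\frac1{32}$. It remains to find $s$.

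For (i), let the $b_t$ be independent and uniform on $B_t$. They are $8$-dispersed.

**Case 1: $T>N$.** Take $\delta=1$ and $\omega(s)=s/2$. Then $|\theta_0^*-\theta_1^*|=\alpha/4$. This is of order $N^{-1/2}$, the larger of the two terms in this case.

**Case 2: $T\le N$.** Take $\delta^2=\alpha/\sqrt T$ and $\omega(s)=\frac\alpha{2\pi}\sin(\pi s/\alpha)$. Then $\alpha\le\delta\le1$, and

$$
Z_0=-Z_1=\frac{\delta^2}{2\pi}\,\zeta,\qquad\zeta=T^{-1/2}\sum_t\sin(\pi b_t/\alpha).
$$

The interval $B_t$ consists of a whole number of periods of the sine. So $\mathbb E\zeta^2=\frac12$ and $\mathbb E\zeta^4\le\frac34$. The Paley–Zygmund inequality gives $\operatorname{Prob}\{|\zeta|\ge\frac12\}\ge\frac1{12}$. On this event $|\theta_0^*-\theta_1^*|\ge\delta/(4\pi)$. This is of order $(NT)^{-1/4}$, the larger term in this case.

For (ii), keep the function $\omega$ of Case 2, and take $\delta^2=\alpha$ and $b_t=(1+\alpha)/2$ for all $t$. Then $Z_0=-Z_1=\delta^2/(2\pi)$, so $|\theta_0^*-\theta_1^*|=\delta/(2\pi)$. This is of order $N^{-1/4}$. □

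## 4. Application to the pure characteristics demand model

In the model of [4], as formulated in [7, Section 4], $A_t$ is the identity, $\theta=(x_2,x_3,x_4)\in\mathbb R^{2K+1}$, and

$$
v_t(\xi,\theta)=c_t(x_2+x_3\circ\xi_1)-\exp(x_4\xi_2)\,p_t. \tag{4.1}
$$

Here $c_t\in\mathbb R^{n\times K}$ contains the product characteristics, $p_t\in\mathbb R^n$ contains the prices, and $\circ$ is the componentwise product. After scaling, the objective is $f(x)=\frac1{2T}\sum_t\|y_t\|^2$. For a share vector $b$, write $b^1,\dots,b^n$ for its components and $b^0=1-\langle e,b\rangle$ for the outside share.

The proof below obtains stability from a Poincaré inequality, an idea taken from semi-discrete optimal transport [2, 15]. It uses no derivatives of the demand.

**Proposition 4.1.** *Let $\Theta$ be nonempty and compact, and let $\|c_t\|,\|p_t\|\le L_0$. Suppose that in every market all $n+1$ shares are at least $\underline b>0$. Assume one of the following:*

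*(a) $P$ is supported on a convex body, on which its density is bounded above and away from zero;*

*(b) $\xi$ is standard normal, and on $\Theta$ each coordinate of $(x_3,x_4)$ is either constant or bounded away from zero.*

*Then the utilities are tame, and Assumptions 2 and 3 hold with $L$ depending only on $n,K,L_0,\underline b,\Theta$ and $P$.*

*Proof.* Constants in this proof depend only on the listed quantities. Tameness is clear from (4.1). Assumption 2 holds with $\chi=C(1+\|\xi_1\|+\exp(C|\xi_2|))$.

Let $B_t=\{b\mid\min_{0\le j\le n}b^j\ge\underline b\}$ and take $L\ge4\sqrt n/\underline b$. All shares of a point $b\in B_t+\mathbb B_{2/L}$ are then at least $\underline b/2$. With $y^0=0$, we have

$$
\psi(y)-\langle b,y\rangle=\sum_{j=0}^nb^j(\psi(y)-y^j)\ge\tfrac12\underline b\,\|y\|_\infty.
$$

Also $|W_t(\theta,y)-\psi(y)|\le P\chi$. So the minimizers of $W_t(\theta,\cdot)-\langle b,\cdot\rangle$, which are the solutions of the share inclusion, exist and are bounded by $C$.

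Let $y$ and $y'$ be solutions at $(\theta,b)$ and $(\theta',b')$, and put $\delta=\|\theta-\theta'\|+\|b-b'\|$. We show that $\|y-y'\|\le C\delta$. The case $\delta=0$ gives uniqueness. By boundedness, it is enough to treat $\delta$ below a small constant.

There is a coupling $(\xi,\xi')$ of two copies of $P$ such that

$$
\operatorname{Prob}\{\|v_t(\xi,\theta)-v_t(\xi',\theta')\|>C\delta\}\le C\delta. \tag{4.2}
$$

In case (a), take $\xi'=\xi$. In case (b), centered normal laws with scales bounded away from zero are Lipschitz in the scale for the total variation distance. We can therefore make $(x_3\circ\xi_1,x_4\xi_2)$ and $(x_3'\circ\xi_1',x_4'\xi_2')$ agree except with probability $C\delta$.

Order the $n+1$ numbers $y'^j-y^j$, $j=0,\dots,n$, and let $g$ be the largest gap between consecutive ones. Then $\|y-y'\|_\infty\le ng$. Suppose $g>0$, and let $I$ be the set of indices above this gap. Put $u=v_t(\xi,\theta)+y$, $u_0=0$ and

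$$
\Pi=\max_{j\in I}u_j-\max_{j\notin I}u_j.
$$

Define $\Pi'$ in the same way from $(\xi',\theta',y')$. By (4.2), $\Pi'\ge\Pi+a$ except with probability $C\delta$, where $a=g-C\delta$. If $a\le0$ we are done, so suppose $a>0$.

Every element of $S(u)$, completed by its outside share, gives total weight $1$ to $I$ when $\Pi>0$ and weight $0$ when $\Pi<0$. Hence

$$
P\{\Pi\ge0\}\ge\sum_{j\in I}b^j,\qquad P\{\Pi>-a\}\le\operatorname{Prob}\{\Pi'>0\}+C\delta\le\sum_{j\in I}b^j+C\delta.
$$

It follows that $P\{-a<\Pi<0\}\le C\delta$. For small $\delta$, it also follows that $\{\Pi\ge0\}$ and $\{\Pi\le-a\}$ each have probability at least $\underline b/4$.

Choose a convex body $\Xi_0$ with $P(\Xi_0)\ge1-\underline b/8$ on which the density is bounded above and away from zero. Each of the last two sets meets $\Xi_0$ in volume at least $1/C$. On $\Xi_0$, the function $\Pi$ is $C$-Lipschitz in $\xi$.

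Let $\varphi=\min\{0,\max\{-a,\Pi\}\}$, and let $\bar\varphi$ be its Lebesgue mean on $\Xi_0$. The $L^1$ Poincaré inequality on a convex body gives

$$
\frac aC\le\int_{\Xi_0}|\varphi-\bar\varphi|\,d\xi\le C\int_{\Xi_0}\|\nabla\varphi\|\,d\xi\le C\,P\{-a<\Pi<0\}\le C\delta.
$$

Thus $g\le C\delta$, as required. □

Under these conditions Proposition 3.4 applies to the model. If the shares are also independent and $L$-dispersed, and independent of the sample, Theorem 3.6 applies with $\Lambda_N=1$.

No general position is required of the products, and two of them may coincide. Case (a) includes truncated normal tastes and parameter sets containing $x_3=0$, $x_4=0$. At feasible points with those values, every consumer is indifferent among all the options. The outside share must be positive, so the numerical examples of [7], where it is zero, are not covered by this proposition.

## 5. Concluding remarks

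For the general problem, Theorem 3.1 replaces the iterated limit of [7] by a limit along any deterministic sequence $\varepsilon_N\to0$, under weaker hypotheses. For additive shocks with a Lipschitz inverse demand, Theorems 3.6 and 3.7 describe how accuracy depends on the sample size and the number of markets. With tame utilities and quadratic growth, the worst-case rate for arbitrary shares is $N^{-1/4}$. For independent dispersed shares it is $N^{-1/2}+(NT)^{-1/4}$, up to the factor $\min\{T,\log N\}^{1/4}$. The upper and lower bounds agree up to constants when $T$ is bounded and when $T\ge N\log N$.

We do not know whether the logarithm is needed for intermediate $T$. The lower bound is a worst case over distributions, and it does not exclude faster rates for a particular smooth model. We prove no rate for problems without additive shocks. All the results concern global solutions of (1.4).
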